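# Pairwise Parity: Hardness and Approximation of Fair Wasserstein Pre-processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Wasserstein pre-processing reweights a dataset so that it satisfies demographic parity while staying as close as possible to the original. If every group must match a prescribed label distribution, the best real weights solve a linear program. If the groups need only match one another, their common distribution must also be found, and FairWASP-PW looks for it by local search. We ask whether this search can be carried out with a guarantee.

With binary labels, the unknown is essentially one number, the common selection rate. We prove that finding it is nevertheless NP-hard, for real weights and every fixed fairness tolerance. It is NP-hard even to decide whether parity can be reached without changing the distribution of the features. The same holds with two groups and many labels, whereas the problem is polynomial when both numbers are fixed. We then give a linear programming method that returns exactly feasible weights of nearly optimal cost. For costs of bounded aspect ratio it is a quasi-polynomial approximation scheme, and its running time is essentially optimal under the Exponential Time Hypothesis.

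## 1 Introduction

Models trained on historical decisions can reproduce the disparities in those decisions. When one dataset serves many users, it is attractive to reduce the disparities once, before any model is trained. Reweighting does so without editing any record.

FairWASP (Xiong et al. 2024a) selects the fair reweighting that is closest to the data in Wasserstein distance. Its basic version compares each group with the original label distribution, which leads to a linear program (LP). Its pairwise version, FairWASP-PW, compares the groups with one another, as the four-fifths rule does.

The pairwise problem is not convex. Xiong et al. express it as the minimization of an LP value over a vector with one coordinate per label. Since this vector is short, they apply the Nelder–Mead method. This raises a question that, to our knowledge, has not been studied: *does the low dimension of this search make pairwise parity tractable?*

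**Contributions.** The answer is no for exact optimization, and we determine the price of approximation.

1. We prove that the pairwise problem is NP-hard with binary labels, and also with two groups (Sections 3 and 4). The weights are real, so integrality plays no role. With $k^{O(1)}$ records, the objective of the search can have $2^k$ separate sets of minimizers.
2. We show that the problem is polynomial when the numbers of groups and labels are both fixed (Section 3).
3. We give an approximation scheme for any numbers of groups and labels, with a nearly matching lower bound (Section 5).
4. We extend the binary-label hardness to integer weights (Section 6).

Complete versions of all sketched proofs are in the Supplementary Materials.

## 2 Background

**Setup.** A dataset has $n$ records $(D_i,X_i,Y_i)$, with group $D_i\in\mathcal D$, features $X_i$ and label $Y_i\in\mathcal Y$. A *cell* is a pair $(d,y)$. We assume that $|\mathcal D|,|\mathcal Y|\ge2$ and that every cell contains a record. A weight vector is a $\theta\in\mathbb R^n_+$ with sum $n$, and the all-ones vector $e$ represents the original data. Let $N_{dy}$ be the weight of a cell and $N_d=\sum_yN_{dy}$.

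**Wasserstein Distance.** The input includes a rational cost matrix $C\ge0$ with zero diagonal. The cost of a reweighting is
$$W(\theta)=\tfrac1n\min\{\langle C,\Pi\rangle:\ \Pi e=e,\ \Pi^\top e=\theta,\ \Pi\ge0\}.$$
Let $c_{\max}$ be the largest entry of $C$, and $c_{\min}$ the smallest cost between records in different cells. The *aspect ratio* is $\kappa=c_{\max}/c_{\min}$, which may be infinite.

**Pre-processing under Parity Constraints.** Pairwise constraints appear in Calmon et al. (2017). There the group sizes are fixed, so the constraints are convex. Fukuchi, Hara, and Maehara (2020) fix all cell sizes and obtain a minimum-cost flow problem. Fair Wasserstein coresets (Xiong et al. 2024b) fix the target label distribution. In FairWASP-PW, both the group sizes and the target are free. With no features and zero tolerance, it becomes the distance to an independence model, whose algebraic structure is studied by Çelik et al. (2021).

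**Linear Programs with One Parameter.** One nonconvex direction can make an optimization problem NP-hard (Pardalos and Vavasis 1991; Matsui 1996). Boveroux et al. (2026) use Matsui's instances to prove hardness for LPs with a scalar parameter in the constraint matrix. Sugishita and Carvalho (2025) encode satisfiability in the digits of the single leader variable of a bilevel LP.

We take the idea of geometrically scaled digits from this line of work. Those reductions are free to design a constraint matrix. Here the constraints are dictated by demographic parity, and we may choose only how many records of each kind there are.

## 3 The Pairwise Optimization Problem

Throughout, $\epsilon\ge0$ is a fixed rational number and $\rho=1+\epsilon$. Implicit constants may depend on $\epsilon$. With denominators cleared, the FairWASP-PW constraints define
$$\Theta=\{\theta:\ N_{dy}N_{d'}\le\rho\,N_{d'y}N_d\ \text{ for all }d,d',y\},\qquad \mathrm{OPT}=\min_{\theta\in\Theta}W(\theta).$$
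This form allows a group to have zero weight. Our hardness results do not depend on that convention.

**Lemma 1** (Xiong et al. 2024a, Lemma 6, rescaled). *We have $\theta\in\Theta$ if and only if some $t\in\mathbb R_+^{\mathcal Y}$ satisfies*
$$t_yN_d\le N_{dy}\le\rho\,t_yN_d\quad\text{for all }d,y.\tag{1}$$

*Proof.* Condition (1) clearly implies parity. For the converse, let $t_y$ be the smallest rate $N_{dy}/N_d$ among groups of positive weight. ∎

Let $H(t)$ be the minimum of $W$ subject to (1). Evaluating $H$ is an LP, and $\mathrm{OPT}=\min_tH(t)$. Up to rescaling $t$, this is the LP whose dual FairWASP-PW solves at each step of its search.

**Example.** Let $\epsilon=0$ and take the five records
$$(1,A,0),\quad(1,B,1),\quad(1,B,1),\quad(2,B,0),\quad(2,C,1).$$
A reweighting that preserves the feature distribution has $N_{10}=N_{21}=1$, $N_{11}=z$ and $N_{20}=3-z$. Parity says $z(3-z)=1$, so $z=(3\pm\sqrt5)/2$. Thus exactly two common selection rates are possible, and both are irrational.

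In the example, a group multiplies a weight by the common odds, and a shared feature value subtracts a weight from a constant. These two operations suffice to encode satisfiability.

**Theorem 2.** *Restrict the input to $|\mathcal Y|=2$, or to $|\mathcal D|=2$.*

*(a) It is NP-hard to decide whether some $\theta\in\Theta$ preserves the empirical distribution of $X$. Hence deciding $\mathrm{OPT}=0$ is NP-hard for any cost that vanishes exactly between records with equal features.*

*(b) For $X\in\mathbb R$ and the metric $|x-x'|+\mathbb 1[d\ne d']+\mathbb 1[y\ne y']$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $2^{p(n)}$, for every fixed polynomial $p$.*

*(c) For every $k$, there is a dataset with binary labels and $k^{O(1)}$ records for which, under the costs in (a), the set of minimizers of $H$ has at least $2^k$ connected components.*

Replicating the hard datasets preserves their hardness, so the theorem applies even when $|\mathcal D||\mathcal Y|\le n^{0.01}$. Some growth in the number of cells is necessary.

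**Proposition 3.** *For fixed $|\mathcal D|$ and $|\mathcal Y|$, one can decide in polynomial time whether $\mathrm{OPT}$ is at most a given rational number.*

*Proof Sketch.* The least cost of attaining given cell weights is a maximum of polynomially many affine functions. This leaves a semialgebraic problem in fixed dimension. ∎

## 4 Reformulations of Satisfiability as a Reweighting Problem

We prove Theorem 2 in three steps. Step 1 turns a formula into quadratic tests on one real number. Step 2 turns each test into a flow problem. Step 3 realizes the flow problems using polynomially many records.

### Step 1: Reformulating a Formula as Tests on One Number

Take a 3-CNF formula on $k$ variables, with three distinct variables per clause, and write assignments as $\sigma\in\{\pm1\}^k$. Let $a_1,\dots,a_{k+1}>0$ satisfy $a_{i+1}\le a_i/16$. Put $\omega=a_{k+1}$ and $R_j=\sum_{i=j}^ka_i$, with $R_{k+1}=0$. The *code* of $\sigma$ is $\sum_{i\le k}a_i\sigma_i$.

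Given a real number $\xi$, the *test* $(I,z,r)$ is the following function of $\sigma,\tau\in\{\pm1\}^I$:
$$F(\sigma,\tau)=\Big(\xi-z-\sum_{i\in I}a_i\sigma_i\Big)\Big(\xi-z-\sum_{i\in I}a_i\tau_i\Big)+\sum_{i\in I}a_i^2(1-\sigma_i\tau_i)-r^2.\tag{2}$$
We use three kinds of tests.

- The *gap test* for $j\in[k]$ has $I=[j-1]$, $z=0$ and $r=a_j-R_{j+1}-\omega$.
- The *clause test* for a clause has $I$ equal to the set of variables outside it, and $r=3\omega$. Its center is $z=\sum_{i\notin I}a_i\bar\sigma_i$, where $\bar\sigma$ falsifies the clause.
- The *range test*, which is not of the form (2), is the constant $F=(R_1+\omega)^2-\xi^2$.

**Lemma 4.** *If $\xi$ is the code of a satisfying assignment, then every test is everywhere at least $\omega^2$. Conversely, if every test is everywhere at least $-\omega^2$, then $\xi$ is within $2\omega$ of such a code.*

*Proof Sketch.* For $\sigma=\tau$, the range and gap tests confine $\xi$ to a Cantor-like set, and the clause tests remove the falsifying codes. For $\sigma\ne\tau$, the middle term of (2) makes $F$ positive. ∎

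### Step 2: Reformulating the Tests as Flow Problems

Using two copies of each variable, as in roof duality (Hammer, Hansen, and Simeone 1984), makes (2) a cut function. Substitute $\sigma_i=2u_i-1$ and $\tau_j=1-2w_j$, with $u_i,w_j\in\{0,1\}$. The products $\sigma_i\tau_i$ cancel, leaving
$$F=b_o+\sum_ib_{u_i}u_i+\sum_jb_{w_j}w_j+\sum_{i\ne j}b_{(i,j)}u_iw_j,\qquad b_{(i,j)}=-4a_ia_j.$$
Each coefficient is a quadratic form in $(\xi,a_1,\dots,a_{k+1})$ with polynomially bounded integer coefficients.

Following Rhys (1970), create a node $v$ with *budget* $b_v$ for each coefficient, and the arcs
$$o\to u_i,\qquad o\to w_j,\qquad u_i\to(i,j),\qquad w_j\to(i,j).$$
A constant test has only the node $o$. A node set $S$ is *closed* if no arc enters it. Write $b(S)=\sum_{v\in S}b_v$.

**Lemma 5.** *The minimum of $b(S)$ over nonempty closed sets equals $\min F$.*

*Proof.* Such a set contains $o$, an arbitrary selection of the nodes $u_i,w_j$, and some pair nodes whose two predecessors are selected. Pair nodes have negative budgets, so it is best to include all eligible ones. The total is then $F$ evaluated at the selection. ∎

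We use the following case of Gale's (1957) theorem. For any real budgets on an acyclic digraph, there is a flow $f\ge0$ with
$$\mathrm{out}_f(v)-\mathrm{in}_f(v)\le b_v\quad\text{for all }v\tag{3}$$
if and only if $b(S)\ge0$ for every closed $S$. By path decomposition, $f$ can be taken to be at most $\sum_v|b_v|$ on every arc.

### Step 3: Realizing the Flow Problems by a Dataset

Fix rationals $\alpha\ge1$ and $\beta\ge0$, and write $G=\alpha g+\beta$ for a real parameter $g$.

A *ratio system* consists of *sites* and *links*. Each site has a positive integer mass and is either *tight* or *loose*. Each link has two ends, numbered 0 and 1, and each end is attached to a nonempty set of sites. In a *solution at $g$*, each end draws nonnegative amounts from its sites, subject to two conditions:

- The total drawn from a tight site equals its mass, and the total drawn from a loose site is at most its mass.
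- The totals $n_0,n_1$ drawn by the two ends of a link satisfy $g\,n_1\le n_0\le G\,n_1$.

In an *$\eta$-solution*, each site condition may fail by at most $\eta$.

For binary labels, sites will be feature values, links will be groups, ends will be labels, and $[g,G]$ will be the permitted range of odds.

Let $\mathcal J=[1.9,2.1]$ and $\varphi=1/(gG)$. Let $Q$ be the denominator of the rational number $\varphi(2)$. For an integer $T$ to be chosen, set
$$\xi=Q\big(\varphi-\varphi(2)\big),\qquad a_i=\varphi^{T+3i}.\tag{4}$$
On $\mathcal J$ we have $\varphi<1/3$, so Step 1 applies.

**Lemma 6.** *In polynomial time, one can construct from the formula a ratio system of polynomial total mass, an integer $T$ and a rational $\eta\in(0,1/2]$ with the following properties.*

*(i) For every satisfying assignment, there is a $g\in\mathcal J$ at which $\xi$ is its code and the system has a solution. In this solution every end draws a positive total.*

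*(ii) If there is an $\eta$-solution at a real number $g$, then $g\in\mathcal J$ and $\xi$ is within $2\omega$ of the code of a satisfying assignment.*

*(iii) For each $j\in\{0,1\}$, some tight site is attached only to an end numbered $j$.*

*Proof Sketch.* By (4), every budget is a polynomial in $\varphi$. A long chain of links evaluates this polynomial by Horner's rule. Since masses must be positive, the chain also produces a large unwanted term. Three kinds of short chains cancel that term to second order at $g=2$. The tests operate at scale $\varphi^{2T}$, while the remaining error has scale $\varphi^{3T}$. ∎

Supplementary Material A proves Lemma 6 and derives Theorem 2 from it.

## 5 A Linear Programming Method for the Pairwise Problem

We now approximate the problem globally. As in Xiong et al. (2024a), it suffices to send each record to its cheapest representative in each cell. Let $c_{i,dy}$ be the cost of doing so.

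A *plan* is a nonnegative matrix $P=(P_{i,dy})$ with row sums $1/n$. Its column sums are the cell proportions $q_{dy}$, and its group proportions are $s_d=\sum_yq_{dy}$. A plan yields weights with $N=nq$ and $W\le\langle c,P\rangle$. Thus OPT is the least value of $\langle c,P\rangle$ among plans satisfying parity.

Let $\mu^\star\le1$ be the mass that some optimal plan moves between different cells. Then $c_{\min}\mu^\star\le\mathrm{OPT}$.

The nonconvex terms in (1) are the products $s_dt_y$. We relax only their *change* from the original group proportions $s^0$, which makes the error proportional to $\mu^\star$. Put $\mathcal A=\mathcal D\times\{+,-\}$ and $\mathcal Y^+=\mathcal Y\cup\{\bot\}$, where $\bot$ is a dummy label.

For $\mu\in(0,1]$, define a polytope $\mathcal K_\mu$ of pairs $(P,M)$. Here $P$ is a plan and $M$ is a probability distribution on $\mathcal A\times\mathcal Y^+$, with marginals $p$ and $t$. For all $d\in\mathcal D$ and $y\in\mathcal Y$, we require
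$$s_d=s^0_d+2\mu(p_{d+}-p_{d-}),\qquad L_{dy}\le q_{dy}\le\rho L_{dy},\qquad t_\bot\le1-1/\rho,$$
where $L_{dy}=s^0_dt_y+2\mu(M_{d+,y}-M_{d-,y})$. If $M=p\otimes t$, then $L_{dy}=s_dt_y$ and (1) holds.

**Lemma 7.** *Every $(P,M)\in\mathcal K_\mu$ can be rounded in polynomial time to a $\theta\in\Theta$ with*
$$W(\theta)\le\langle c,P\rangle+2\rho\mu\,c_{\max}\|M-p\otimes t\|_1.$$

*Proof Sketch.* Clip each $q_{dy}$ to $[s_dt_y,\rho s_dt_y]$, then restore the group totals within these intervals. ∎

To make $M$ nearly a product, we use the conditioning technique of Barak, Raghavendra, and Steurer (2011), in the information-theoretic LP form of Brandão and Harrow (2013).

Fix a depth $r$. For every word $w$ over $\mathcal A$ of length less than $r$, introduce a variable $V_w=(\pi_w,P_w,M_w)$ in the cone generated by $\{1\}\times\mathcal K_\mu$. Consider the LP
$$\min\ \langle c,P_\emptyset\rangle\quad\text{s.t.}\quad\pi_\emptyset=1,\quad V_w=\sum_{a}V_{wa},\quad M_w(a,y)=\sum_{a'}M_{wa}(a',y).\tag{5}$$
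The last two constraints range over $|w|<r-1$, $a\in\mathcal A$ and $y\in\mathcal Y^+$.

**Algorithm 1: Global optimization under pairwise parity**

1. If $e\in\Theta$, return $e$.
2. Set $r=\lceil32\rho^2\delta^{-2}\ln(|\mathcal Y|+1)\rceil$, and let $b$ be the denominator of $\rho$.
3. For each $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\mu\ge1/(4\rho bn^2)$, solve (5) if it is feasible.
4. In each solution, round every $(P_w,M_w)/\pi_w$ with $\pi_w>0$ by Lemma 7.
5. Return the cheapest weights found.

**Theorem 8.** *For $\delta\in(0,1]$, Algorithm 1 returns $\theta\in\Theta$ with*
$$W(\theta)\le\mathrm{OPT}+\delta\,c_{\max}\,\mu^\star.$$
*In particular, $W(\theta)\le\mathrm{OPT}+\delta c_{\max}$, and $W(\theta)\le(1+\delta\kappa)\mathrm{OPT}$ when $\kappa$ is finite. The running time is a polynomial in the input length times*
$$\exp\!\big(O(\delta^{-2}\log|\mathcal D|\,\log|\mathcal Y|)\big).$$
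*The same guarantee can also be obtained from $O(1/\delta)^{|\mathcal Y|}\log n$ LPs, each with $O(n|\mathcal D||\mathcal Y|)$ variables.*

*Proof Sketch.* A solution of (5) describes $r$ random letters and one random label. Together the letters reveal at most $\ln(|\mathcal Y|+1)$ nats about the label. At some depth, the next letter is therefore nearly independent of the label, and Lemma 7 applies. ∎

For binary labels, the last statement gives a factor $1+\delta$ in time polynomial in the input length and $\kappa/\delta$. By Theorem 2(b), the dependence on $\kappa$ cannot be made polylogarithmic unless P = NP.

For many groups and labels, the quasi-polynomial running time is necessary under the Exponential Time Hypothesis (ETH).

**Theorem 9.** *Assume ETH, and fix any approximation factor. There is a constant $\kappa_0$ such that, for every $\zeta>0$, no algorithm approximates $\mathrm{OPT}$ within that factor in time $\exp((\log n)^{2-\zeta})$, even for metric costs with $\kappa\le\kappa_0$. The same holds for additive error $\delta_0c_{\max}$, for some constant $\delta_0>0$.*

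*Proof Sketch.* Groups and labels represent the question–answer pairs of two provers, and parity forces the provers to act almost independently. We then apply the hardness of free games (Aaronson, Impagliazzo, and Moshkovitz 2014). ∎

**Comparison of the Regimes.** Table 1 collects the results.

| Constraints | Exact optimum | Factor $1+\delta$, with $\delta,\kappa$ fixed |
|---|---|---|
| Prescribed target (Xiong et al.) | Polynomial | Polynomial |
| Pairwise, fixed numbers of groups and labels | Polynomial | Polynomial |
| Pairwise, two labels | NP-hard | Polynomial |
| Pairwise, two groups | NP-hard | Polynomial |
| Pairwise, unrestricted | NP-hard | $n^{O(\log n)}$, essentially tight |

*Table 1: Complexity of fair Wasserstein reweighting with real weights.*

## 6 Extension to Integer Weights

FairWASP-PW is stated for integer weights, which duplicate or delete records. Xiong et al. identify the integer and real optima under a uniqueness assumption. The example in Section 3 shows that they can differ without it, so the integer problem needs a separate argument.

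**Proposition 10.** *For binary labels, parts (a) and (b) of Theorem 2 also hold with integer weights.*

*Proof Sketch.* One group with fixed weights forces all others to have three negative records per positive record. This encodes exact cover by 3-sets, much as in the hardness of fair assignment (Bercea et al. 2019). ∎

## 7 Conclusions

The two formulations of demographic parity in fair Wasserstein pre-processing have different complexity. A prescribed target gives an LP. A free target gives an NP-hard problem, even when the target is a single selection rate. For bounded aspect ratio, nearly optimal weights can still be found in quasi-polynomial time, and this is essentially best possible.

These are worst-case results. They do not show that local search fails on the usual two-group benchmarks, and we have not evaluated Algorithm 1 empirically. Further questions are (i) whether the exponent in Proposition 3 must grow with the number of cells, (ii) whether exact optimization with binary labels stays hard at bounded aspect ratio, and (iii) when Theorem 8 can be matched with integer weights.

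# Supplementary Materials

## A: Details of the Reduction

### Proof of Lemma 4

We use $R_{j+1}+\omega\le a_j/15$ throughout.

Suppose $\xi$ is the code of a satisfying assignment $\sigma^\star$. Then $|\xi|\le R_1$, so the range test is at least $\omega^2$. Consider any other test.

If $\sigma\ne\tau$, let $i$ be their first differing index. The two factors in (2) differ by at most $2R_i$, so their product is at least $-R_i^2\ge-(16a_i/15)^2$. The middle term is at least $2a_i^2$, and $r\le3a_i/16$. Hence $F\ge a_i^2/2\ge\omega^2$.

If $\sigma=\tau$, then $F=y^2-r^2$ with $y=\xi-z-\sum_{i\in I}a_i\sigma_i$. It suffices to show $|y|\ge r+\omega$.

- In gap test $j$, if $\sigma$ is a prefix of $\sigma^\star$, then $|y|\ge a_j-R_{j+1}=r+\omega$. Otherwise they first differ at some $i<j$, and $|y|\ge2a_i-2R_{i+1}\ge a_i\ge r+\omega$.
- In a clause test, $y$ is the difference of the codes of two distinct assignments. The same estimate gives $|y|\ge a_k\ge16\omega$.

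Conversely, suppose every test is at least $-\omega^2$. We choose signs inductively so that $y_j=\xi-\sum_{i<j}a_i\sigma_i$ satisfies $|y_j|\le R_j+2\omega$. The range test gives the case $j=1$.

Gap test $j$, evaluated at $\sigma=\tau$ equal to the signs already chosen, gives $y_j^2\ge r^2-\omega^2\ge(r-\omega)^2$, since $r\ge\omega$. Therefore
$$a_j-R_{j+1}-2\omega\le|y_j|\le a_j+R_{j+1}+2\omega.$$
Taking $\sigma_j$ to be the sign of $y_j$ completes the induction step.

At the end, $|y_{k+1}|\le2\omega$. If $\sigma$ falsified a clause, that clause's test would take a value at most $4\omega^2-9\omega^2<-\omega^2$. ∎

### Proof of Lemma 6

Implicit constants in this proof depend only on $\alpha$ and $\beta$. Put $G_0=2\alpha+\beta\ge2$, and let $V$ be the disjoint union of the node sets of all tests.

For $T\ge6k+6$, substitution (4) gives
$$b_v=\sum_{j=0}^{3T}\gamma_{vj}\varphi^j,\qquad\gamma_{vj}\in\mathbb Z.$$
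Choose an integer $B$ that bounds the sum of the absolute coefficients of each $b_v$, both in this expansion and as a quadratic form. We can take $B$ polynomial in the formula size and *independent of $T$*.

**Chains.** A chain at a site $v=v_0$ consists of new tight sites $v_1,\dots,v_\ell$, of masses $m_1,\dots,m_\ell$, and $\ell$ links. Link $i$ has one end at $v_{i-1}$ and the other at $v_i$. It is *expanding* if its end 0 is at $v_{i-1}$, and *contracting* otherwise.

Let $g\in\mathcal J$. Write $y_i$ for the amount that link $i$ draws from $v_{i-1}$, and set $y_{\ell+1}=0$. In a solution,
$$y_i=\lambda_i(m_i-y_{i+1}),$$
where $\lambda_i\in[g,G]$ for an expanding link and $\lambda_i\in[1/G,1/g]$ for a contracting link.

Define $y_i^\star$ by the same recursion, using the smallest $\lambda_i$ for odd $i$ and the largest for even $i$. Call $\psi(g)=y_1^\star$ the *load* of the chain. Backward induction gives $y_i\ge y_i^\star$ for odd $i$ and $y_i\le y_i^\star$ for even $i$. So the chain draws at least $\psi(g)$ from $v$. It can draw exactly this amount, with all draws positive, if $m_i>y_{i+1}^\star$ for every $i$.

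Each chain below either has at most two links or has all $\lambda_i\le1/1.9$. In an $\eta$-solution, the same induction therefore gives $y_1\ge\psi(g)-O(\eta)$, uniformly in $\ell$.

**Short chains.** Let $m=\lfloor G_0\rfloor+2$. We use three short chains.

| Links | Masses | Load $\psi$ | $(\psi'(2),\psi''(2))$ |
|---|---|---|---|
| One expanding | $1$ | $g$ | $J_1=(1,0)$ |
| One contracting | $1$ | $1/G$ | $J_2=(-\alpha/G_0^2,\ 2\alpha^2/G_0^3)$ |
| Two expanding | $m,1$ | $g(m-G)$ | $J_3=(m-G_0-2\alpha,\ -2\alpha)$ |

All three loads are positive and attainable when $g\in\mathcal J$ and $|g-2|\le1/\alpha$. The vectors $J_1,J_2$ are linearly independent, and
$$(2G_0+2\alpha-m)J_1+(G_0^3/\alpha)J_2+J_3=0.$$
The three coefficients are positive rationals. Hence every vector in $\mathbb Q^2$ is a nonnegative rational combination of $J_1,J_2,J_3$.

Let $h\in\mathbb Q(g)$ have no pole in $\mathcal J$, and suppose $h(2)>0$. Express $-(h'(2),h''(2))$ as such a combination and clear denominators. This gives positive integers $Q_h,K_h$ and a finite collection $\mathcal C_h$ of short chains, with total load $\Psi_h$, such that
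$$Q_hh+\Psi_h=K_h+O(|g-2|^3)\quad\text{on }\mathcal J.\tag{6}$$
We use (6) only for the two fixed functions $h_0=(1/G-\varphi)/(1-\varphi)$ and $h_1=g$.

**Long chains.** Put $A=4BQ_{h_0}$. The long chain of a node $v$ has $6T$ contracting links, with masses
$$m_{2j-1}=A,\qquad m_{2j}=A+\gamma_{vj}\qquad(1\le j\le3T).$$
These masses lie in $[3A/4,5A/4]$. Backward induction gives $0<y_i^\star\le m_i/1.9<3A/4$, so the load is attainable on $\mathcal J$.

Two steps of the recursion give
$$y^\star_{2j-1}=A/G-\varphi(A+\gamma_{vj})+\varphi\,y^\star_{2j+1}.$$
The load is therefore
$$Ah_0(1-\varphi^{3T})-(b_v-\gamma_{v0}).\tag{7}$$

**Nodes and arcs.** Let $\deg v$ be the in-degree of $v\in V$. Make $v$ a loose site of mass
$$m_v=4BK_{h_0}+K_{h_1}\deg v+\gamma_{v0}>0.$$
Attach to it its long chain and $4B$ copies of $\mathcal C_{h_0}$. For each arc entering $v$, also attach one copy of $\mathcal C_{h_1}$ and $Q_{h_1}-1$ chains of load $g$.

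Let $\Psi_v$ be the total load of the chains at $v$, and define
$$\tilde b_v=m_v-\Psi_v-g\deg v.$$
By (6) and (7),
$$\tilde b_v-b_v=O\big((B+\deg v)(|g-2|^3+\varphi^{3T})\big).$$
On $\mathcal J$, the derivative of $\varphi$ is bounded away from zero, so $|g-2|=O(|\xi|)$. Thus there is a polynomially bounded $\Gamma\ge B|V|$, independent of $T$, with
$$\sum_v|\tilde b_v-b_v|\le\Gamma(|\xi|^3+\varphi^{3T})\quad\text{on }\mathcal J.\tag{8}$$

For each arc $v\to v'$, add a link. Attach its end 1 to a new tight site of mass 1, and its end 0 to both $v$ and $v'$. Define the flow $f$ on this arc to be the amount drawn from $v$. In an $\eta$-solution, the amount drawn from $v'$ is at least $g(1-\eta)-f$.

For $g\in\mathcal J$, the condition at site $v$ now implies
$$\mathrm{out}_f(v)-\mathrm{in}_f(v)\le\tilde b_v+\eta_v,\tag{9}$$
where $0\le\eta_v=O((B+\deg v)\eta)$. Enlarge $\Gamma$, still independently of $T$, so that $\sum_v\eta_v\le\Gamma\eta$.

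**Confining $g$.** For an integer $\Lambda$, add two links with private sites.

- The first has end 1 at a tight site of mass $\Lambda$, and end 0 at a loose site of mass $2\Lambda+1$.
- The second has end 0 at a tight site of mass $\lfloor G_0\Lambda\rfloor-1$, and end 1 at a loose site of mass $\Lambda$.

These links give property (iii). Both can be satisfied when $|g-2|\le1/(\alpha\Lambda)$. Conversely, an $\eta$-solution with $\eta\le1/2$ has
$$g\le\frac{2\Lambda+1+\eta}{\Lambda-\eta},\qquad G\ge\frac{G_0\Lambda-2-\eta}{\Lambda+\eta},$$
so $|g-2|=O(1/\Lambda)$. Choose $\Lambda\ge\Gamma$, with $\Lambda=O(\Gamma)$, so that this forces $g\in\mathcal J$ and $\Gamma|\xi|\le1/2$.

Finally, let $T$ be the least integer with $3^{T-6k-6}\ge C_0\Lambda$, where $C_0\ge8$ is a sufficiently large constant. Set $\eta=\varphi(2.1)^{3T}$. On $\mathcal J$ we then have
$$\eta\le\varphi^{3T},\qquad2\Gamma\varphi^T\le\tfrac14,\qquad3\Gamma\varphi^{3T}\le\omega^2,\qquad R_1+\omega\le\tfrac12\varphi^T.\tag{10}$$
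The number of links, all masses and the bit length of $\eta$ are polynomially bounded.

**Property (i).** Fix a satisfying assignment. Its code is continuous in $g$ and has absolute value at most $\varphi^T\le3^{-T}$. At the endpoints of $\mathcal J$, the values of $\xi$ are nonzero constants of opposite signs. For large $C_0$, the intermediate value theorem gives a $g\in\mathcal J$ at which $\xi$ equals the code. At this point $|\xi|\le\varphi^T$, so $|g-2|\le1/(\alpha\Lambda)$, again for large $C_0$.

By (8) and (10), $\sum_v|\tilde b_v-b_v|\le\omega^2$. Lemmas 4 and 5 then give $\tilde b(S)\ge0$ for every closed set of every test. Hence (3) has a solution $f$ with budgets $\tilde b$, and on each arc
$$f\le\sum_v|\tilde b_v|\le\Gamma\varphi^{2T}+\omega^2\le1<g.$$

Let each arc link draw $f$ from its tail, $g-f$ from its head, and 1 from its private site. Let each chain draw exactly its load. By the definition of $\tilde b_v$, all site conditions hold.

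**Property (ii).** Take an $\eta$-solution. We already know that $g\in\mathcal J$ and $\Gamma|\xi|\le1/2$. No flow enters a closed set, so the left side of (9) has a nonnegative sum over such a set. By (8), (10) and Lemma 5, every test satisfies
$$\min F\ge-\Gamma(|\xi|^3+2\varphi^{3T}).\tag{11}$$
For the range test, this gives
$$\xi^2\le\tfrac14\varphi^{2T}+\tfrac12\xi^2+\tfrac14\varphi^{2T}.$$
Thus $|\xi|\le\varphi^T$, and the right side of (11) is at least $-3\Gamma\varphi^{3T}\ge-\omega^2$. Lemma 4 completes the proof. ∎

### Proof of Theorem 2

**The dataset.** Apply Lemma 6 with one of two interpretations.

- For binary labels, take $(\alpha,\beta)=(\rho,\rho-1)$. Links are groups and end numbers are labels.
- For two groups, take $(\alpha,\beta)=(\rho^2,0)$. Links are labels and end numbers are groups.

Let $m_{\rm tot}$ be the total mass. Add a loose site of mass $C_1m_{\rm tot}$, for a sufficiently large integer constant $C_1$. Add a link $*$ with both ends attached to every loose site.

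Give each site its own feature value. Choose a polynomially bounded integer $K$ that is at least the number of ends. At a site of mass $m$, create $Km$ records, with at least one in the cell of each attached end and none in other cells. Every cell is then nonempty. Below, we measure weights in units of $K$.

**Satisfiable formulas.** Use the solution from Lemma 6(i) as weights, and give all unused mass to $*$. This preserves the feature distribution. The unused mass can be divided between the two ends of $*$ in any proportion.

For binary labels, divide it in the ratio $g:1$. Put $u=1/(1+g)$. Since $1+G=\rho(1+g)$, every group has a label-1 rate in $[u/\rho,u]$. Also $u\le1/2\le\rho/(\rho+1)$, which gives $1-u/\rho\le\rho(1-u)$. Thus (1) holds with $(t_0,t_1)=(1-u,u/\rho)$.

For two groups, divide it so that $N_0=\rho gN_1$. The two rates of each ordinary label then have ratio in $[1/\rho,\rho]$. If $\rho=1$, the required division is $g:1$, so $*$ also satisfies parity. If $\rho>1$, both prescribed group totals are at least $C_1m_{\rm tot}/(1+3\rho)$, and ordinary labels use at most $m_{\rm tot}$. For large $C_1$, the division is therefore possible, and both rates of $*$ lie in $[1/\rho,1]$.

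In both cases $\theta\in\Theta$, and every group has positive weight.

**The converse.** Suppose $\theta\in\Theta$ changes the mass of each site by at most $\eta$. By Lemma 6(iii), both end numbers carry positive total weight.

For binary labels, take $t$ from Lemma 1. Then $t_1>0$, and we set $g=1/(\rho t_1)-1$. For two groups, set $g=N_0/(\rho N_1)$. In each case the constraints give $gn_1\le n_0\le Gn_1$ for every link. Removing $*$ leaves an $\eta$-solution, so the formula is satisfiable. This proves (a).

For (b), place the sites at distinct integer multiples of $2^{p(n)+2}n/\eta$, a number of polynomial bit length. If the formula is satisfiable, transport within sites gives $\mathrm{OPT}\le2$. Otherwise, every feasible reweighting moves more than an $\eta/n$ fraction of the mass between sites, so $\mathrm{OPT}\ge2^{p(n)+2}$.

For (c), use the formula with $k$ variables and no clauses. For each $\sigma$, let $U_\sigma$ be the set of $g\in\mathcal J$ at which $\xi$ is within $2\omega$ of the code of $\sigma$. These sets are closed. They are disjoint because distinct codes differ by at least $16\omega$. By the arguments above, the continuous map $t\mapsto1/(\rho t_1)-1$ sends $\{H=0\}$ into their union and meets each of them. Hence $\{H=0\}$ has at least $2^k$ components. ∎

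## B: Other Theoretical Proofs

### Proof of Proposition 3

Let $m=|\mathcal D||\mathcal Y|$. By transportation duality, the least cost of attaining cell weights $N\ge0$ with total $n$ is
$$\frac1n\max_{\lambda\in\mathbb R^m}\Big[\langle\lambda,N\rangle+\sum_i\min_{d,y}(c_{i,dy}-\lambda_{dy})\Big].$$
We may fix one coordinate of $\lambda$ at zero. Consider the at most $nm^2$ hyperplanes on which two terms of one minimum are equal. Their normals span the remaining space, so the regions of their arrangement are pointed polyhedra.

The objective is affine on each region and bounded above. Its maximum is thus attained at one of at most $(nm^2)^{m-1}$ vertices, which do not depend on $N$.

An upper bound on OPT is therefore an existential statement about the $m$ coordinates of $N$, with polynomially many constraints of degree at most two. For a fixed number of variables, such statements are decidable in polynomial time (Renegar 1992). ∎

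### Proof of Lemma 7

Put $E=M-p\otimes t$. Then $L_{dy}-s_dt_y=2\mu(E_{d+,y}-E_{d-,y})$, so
$$\sum_{d,y}|L_{dy}-s_dt_y|\le2\mu\|E\|_1.$$
Clip $q_{dy}$ to $[s_dt_y,\rho s_dt_y]$. Since $q_{dy}\in[L_{dy},\rho L_{dy}]$, this changes $q$ by at most $2\rho\mu\|E\|_1$ in $\ell_1$.

We have $\sum_{y\in\mathcal Y}t_y\le1\le\rho\sum_{y\in\mathcal Y}t_y$. Each group total can therefore be restored to $s_d$ by moving its entries in one direction within their intervals. This second change is no larger than the first.

The resulting $q'$ satisfies (1), and $\|q'-q\|_1\le4\rho\mu\|E\|_1$. Rerouting mass $\frac12\|q'-q\|_1$ in $P$ attains $q'$, at an extra cost of at most $c_{\max}$ per unit. ∎

### Proof of Theorem 8

**The scale.** Suppose $e\notin\Theta$. Then some expression $q_{dy}s_{d'}-\rho q_{d'y}s_d$ is at least $1/(bn^2)$ on the original data. Moving mass $\mu^\star$ changes it by at most $4\rho\mu^\star$, so $\mu^\star\ge1/(4\rho bn^2)$. The algorithm thus tries a value $\mu\in[\mu^\star,2\mu^\star]$. Fix that value.

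**The relaxation.** Let $P^\star$ be the optimal plan defining $\mu^\star$. Its group proportions satisfy $\|s-s^0\|_1\le2\mu$. Let $p_{d+}$ and $p_{d-}$ be the positive and negative parts of $(s_d-s^0_d)/(2\mu)$. Add the same amount to all entries so that $p$ sums to one.

Take $t$ from Lemma 1. Summing (1) gives $1/\rho\le\sum_yt_y\le1$, so we can complete $t$ to a distribution on $\mathcal Y^+$. Then $(P^\star,p\otimes t)\in\mathcal K_\mu$, and
$$V_w=\Big(\prod_ip_{w_i}\Big)(1,P^\star,p\otimes t)$$
is feasible for (5). The value of (5) is therefore at most OPT.

**The rounding.** Given an optimal solution of (5), define random variables $A_1,\dots,A_r,Y$ by
$$\Pr[A_1\cdots A_j=w,\ A_{j+1}=a,\ Y=y]=M_w(a,y)$$
for $j=r-1$. The last constraint of (5) makes this identity hold for every $j<r$. In particular, the total probability is $\pi_\emptyset=1$, and the prefix $w$ has probability $\pi_w$.

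The chain rule for mutual information gives
$$\sum_{j=0}^{r-1}I(A_{j+1};Y\mid A_1,\dots,A_j)\le\ln(|\mathcal Y|+1).$$
Choose $j$ with the smallest summand. For $\pi_w>0$, let $E_w$ be the difference between $M_w/\pi_w$ and the product of its marginals. By the Pinsker and Jensen inequalities,
$$\sum_{|w|=j}\pi_w\|E_w\|_1\le\sqrt{2\ln(|\mathcal Y|+1)/r}\le\frac{\delta}{4\rho}.$$

Also $\sum_{|w|=j}P_w=P_\emptyset$. By Lemma 7, the $\pi$-average of the rounded costs at depth $j$ is at most
$$\mathrm{OPT}+\tfrac12\delta\mu c_{\max}\le\mathrm{OPT}+\delta\mu^\star c_{\max}.$$
The cheapest candidate is no worse. There are $O(\log n)$ LPs, each with $O((2|\mathcal D|)^rn|\mathcal D||\mathcal Y|)$ variables, which gives the running time.

**The alternative method.** Put $\nu=\delta/(8\rho)$. The distributions on $\mathcal Y^+$ with common denominator $\lceil(|\mathcal Y|+1)/\nu\rceil$ form an $\ell_1$-net of radius $\nu$ and size $O(1/\delta)^{|\mathcal Y|}$.

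For every scale $\mu$ and net point $\hat t$, minimize $\langle c,P\rangle$ over $\mathcal K_\mu$ subject to $\|M-p\otimes\hat t\|_1\le\nu$. This is an LP. At the scale fixed above, one of these LPs admits $(P^\star,p\otimes t)$ and so has value at most OPT.

Every feasible point has $\|t-\hat t\|_1\le\nu$, and hence $\|M-p\otimes t\|_1\le2\nu=\delta/(4\rho)$. Lemma 7 gives the same bound as before. ∎

### Proof of Theorem 9

In a *free game*, two noncommunicating provers receive independent uniform questions $u\in U$ and $v\in V$. They return answers $a\in A$ and $b\in B$, and a predicate accepts or rejects $(u,a,v,b)$. The value of the game is the largest achievable acceptance probability.

We use Theorem 6 of Aaronson, Impagliazzo, and Moshkovitz (2014), with its perfect completeness. There is a constant $\gamma>0$ and a reduction, running in time $2^{\tilde O(\sqrt m)}$, from 3-SAT instances of size $m$ to explicit free games. The value is 1 for satisfiable instances and at most $1-\gamma$ otherwise. We may take $\gamma$ rational. We may also assume that each question pair has an accepted answer pair, since otherwise the formula is unsatisfiable.

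Put $\nu=\gamma/(4\rho+8)$, $\mathcal D=U\times A$ and $\mathcal Y=V\times B$. For each $(u,v)$, create a site with $\lceil1/\nu\rceil|A||B|$ records. These occupy exactly the accepted cells with those questions. Add a spare site with one record in every cell. It holds at most a $\nu$ fraction of the data.

For a rational constant $\lambda\in(0,\nu/2]$, use the metric
$$\mathbb 1[x\ne x']+\lambda\,\mathbb 1[(d,y)\ne(d',y')].$$
Its aspect ratio is at most $1+1/\lambda$.

Suppose the strategies $a(\cdot),b(\cdot)$ always win. Put all weight at site $(u,v)$ on the cell $((u,a(u)),(v,b(v)))$. Spread the spare weight uniformly over all groups and the labels $(v,b(v))$. Every group then has positive weight and the same label distribution. No mass moves between sites, so $\mathrm{OPT}\le\lambda$.

Conversely, suppose $\theta\in\Theta$ has $W(\theta)\le\nu$. Its site distribution is within $2\nu$, in total variation, of the uniform distribution on the ordinary sites. Under its cell distribution $q$, rejection therefore has probability at most $2\nu$, and the question pair is within $2\nu$ of uniform.

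Summing $q_{d'y}s_d\le\rho q_{dy}s_{d'}$ over $d'$ shows that the product of the two marginals of $q$ is entrywise at most $\rho q$. Under this product, rejection has probability at most $2\rho\nu$, and the question pair is within $4\nu$ of uniform.

Let each prover answer according to its marginal conditioned on its question, and arbitrarily on questions of probability zero. The provers lose with probability at most $(2\rho+4)\nu=\gamma/2$. Thus unsatisfiable formulas give $\mathrm{OPT}>\nu$.

For a sufficiently small constant $\lambda$, any given approximation factor distinguishes the two cases. So does additive error $\nu c_{\max}/10$. Since $\log n=\tilde O(\sqrt m)$, running time $\exp((\log n)^{2-\zeta})$ would decide 3-SAT in time $2^{o(m)}$, contradicting ETH. ∎

### Proof of Proposition 10

Take an instance of the NP-complete problem exact cover by 3-sets, with $3k$ elements and $m$ triples. Create a site of mass $3m+1$ for each element, and a site $o$ of mass $m+k$. Use the following groups, where a private site contains records of one cell only.

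- An anchor group occupies two private sites and has label-1 rate $1/(4\rho)$.
- Each element has a helper group, with label 0 at the element's site and label 1 at a private site of mass $m$.
- One further helper has label 1 at $o$ and label 0 at a private site of mass $3m$.
- Each triple has a group. Its label 0 occurs at its three element sites and at a private site of mass 3. Its label 1 occurs at $o$ and at a private site of mass 1.

Each site has as many records as its mass, which is enough to represent all its cells.

Suppose an integer $\theta\in\Theta$ preserves all site masses. The anchor forces $N_{d0}\ge3N_{d1}$ in every group. The helpers therefore leave at most one unit at each element site, and at least $k$ units at $o$.

A triple group that takes $j$ units from $o$ needs at least $3j$ units from its elements. Hence $j\in\{0,1\}$, and $j=1$ exhausts all three elements. This yields $k$ disjoint triples.

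Conversely, an exact cover gives integer weights that preserve all site masses, with rate $1/4$ in every group except the anchor. These weights satisfy (1) with $(t_0,t_1)=(3/4,1/(4\rho))$. This proves (a). Part (b) follows by spacing the sites as in the proof of Theorem 2, since integer weights that change a site mass change it by at least one. ∎
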